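# Combinatorial dimension of the Gaussian support vector machine (SVM): how many support vectors can a subproblem have?

Claude

*Autonomous unpublished manuscript*

**Abstract** Randomized sampling algorithms for the support vector machine (SVM) are governed by the combinatorial dimension $\delta$, the largest number of support vectors of any subset of the training data. What one observes is the number $s$ of support vectors of the whole set. This paper compares the two for the Gaussian kernel on a fixed cube in $\mathbf R^m$ and obtains four results. (1) If the $N$ training vectors are independent with polynomially bounded densities, then with high probability $\delta=O(s\ln^{2m-1}N)$, simultaneously for all labelings and all regularization factors. It is enough to count in $s$ the support vectors of one class. (2) For the hard margin $1/R$, both $s$ and $\delta$ equal $(\ln R)^m$ up to powers of $\ln N$. (3) For $m\ge2$, neither the randomness nor a polylogarithmic loss can be avoided. With $s=2$, one can have $\delta\ge N-2$ for arbitrary data and $\delta=\Omega((\ln N/\ln\ln N)^m)$ for random data. (4) Randomized sampling finds the exact classifier with working set size and iteration count polynomial in $s$ and $\ln N$.

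**Keywords** Combinatorial dimension · Support vector machine · Gaussian kernel · Randomized sampling · Smoothed analysis

## 1 Introduction

Large SVM training problems are usually solved through a sequence of small subproblems. Balcázar et al. [2] obtained a convergence bound for such a scheme from Clarkson's reweighting algorithm [5]. Lu and Roychowdhury [12] extended it to nonseparable problems, using the Karush–Kuhn–Tucker (KKT) conditions to identify violators. Their randomized support vector machine (RSVM) uses working sets of size $6\delta^2$ and $O(\delta\ln N)$ iterations on average.

In [12], $\delta$ is defined as the largest number of support vectors over *all subproblems*. The method is then recommended when the *final* solution is sparse, with the remark that a Gaussian kernel can give sparse solutions despite its infinite-dimensional feature space. This leaves a question: does a sparse solution force all subproblems to be sparse, or can deleting training vectors create many new support vectors?

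Earlier counts of support vectors do not answer it. Steinwart [18,19] studied their asymptotic fraction under label noise, and Schölkopf et al. [16] showed for the $\nu$-SVM with analytic kernels that the fraction lying exactly on the margin tends to zero. These results concern the whole sample, whereas $\delta$ is a maximum over $2^N$ subsets. Jethava et al. [8] proposed a substitute for $\delta$ of order $R^2\ln N$, which applies to approximate solutions. To our knowledge, no bound on the exact $\delta$ in terms of $s$ was known for the Gaussian kernel.

We show that the answer depends on whether the positions of the training vectors contain a little randomness. Deleting two vectors can turn two support vectors into $N-2$. After a random perturbation of inverse polynomial size, as in smoothed analysis [17], no deletion increases the count by more than a factor $O(\ln^{2m-1}N)$. No separation of the classes is assumed, and the labels may be chosen after the positions are seen. For the hard margin we also obtain $\delta=O(\ln^mR\,\ln^{m-1}N)$, which in fixed dimension replaces the polynomial dependence on $R$ by a polylogarithmic one.

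The proof has two steps. First, a kernel expansion with few negative coefficients cannot nearly cancel. A sparse solution therefore has a moderate objective value, and so does every subproblem. Second, an analytic function of moderate growth cannot vanish at many random points.

Several ideas come from elsewhere. Polyanskiy and Wu [15] count zeros of analytic functions to prove sparsity of one-dimensional mixture estimators. Our zero sets are hypersurfaces, and we follow the outline of the determinant method for rational points [3,4], with a compression argument [11] in place of integrality. That argument gives a quantitative form, uniform over subsets, of the almost sure unisolvence of random points [6].

Section 2 fixes the model. Section 3 contains three lemmas on sampling analytic functions, and Sect. 4 carries out the two steps above. The bounds on $\delta$ are proved in Sect. 5. Section 6 gives the lower bound and the application to training. Sections 7 and 8 contain a discussion and conclusions.

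## 2 Support vector machine and combinatorial dimension

This section sets up the training problem and the random data.

### 2.1 Support vector machine

Let $k(x,z)=e^{-|x-z|^2/2}$ on $\mathbf R^m$. Its reproducing kernel Hilbert space $H$ consists of the functions

$$f(x)=e^{-|x|^2/2}\sum_\beta F_\beta x^\beta,\qquad \|f\|_H^2=\sum_\beta\beta!\,F_\beta^2<\infty. \tag{1}$$

By the Cauchy–Schwarz inequality, $f$ extends to an entire function with $|f(z)|\le\|f\|_He^{|\mathrm{Im}\,z|^2}$.

The training vectors $x_1,\dots,x_N$ are distinct and have labels $y_i\in\{+1,-1\}$, both of which occur. For $S\subseteq[N]=\{1,\dots,N\}$ and $\gamma\in(0,\infty]$, the subproblem on $S$ is

$$\begin{array}{ll}\text{minimize}&\frac12\|f\|_H^2+\gamma\sum_{i\in S}\mu_i\\ \text{subject to}&y_i(f(x_i)-b)\ge1-\mu_i,\quad\mu_i\ge0,\quad i\in S.\end{array}\tag{2}$$

For $\gamma=\infty$, the hard margin, all terms involving $\mu$ are dropped. We write $P_S$ for the optimal value, $f_S$ for the unique optimal function, and $b_S$ for the optimal offset of least modulus. The KKT conditions are feasibility together with

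$$f_S=\sum_{i\in S}\alpha_iy_ik(x_i,\cdot),\qquad\sum_{i\in S}\alpha_iy_i=0,\qquad0\le\alpha_i\le\gamma,$$

$$\alpha_i\big(y_i(f_S(x_i)-b_S)-1+\mu_i\big)=0,\qquad(\gamma-\alpha_i)\mu_i=0.$$

The multipliers are unique because the Gram matrix is positive definite. A *support vector* has $\alpha_i>0$. It is *bounded* if $\alpha_i=\gamma$ and *free* otherwise. Free support vectors satisfy $f_S(x_i)-b_S=y_i$.

Put $\Lambda_S=\sum_i\alpha_i$. Summing the complementarity conditions gives $\Lambda_S=\|f_S\|_H^2+\gamma\sum_i\mu_i$, and hence

$$\|f_S\|_H^2\le\Lambda_S,\qquad P_S\le\Lambda_S\le2P_S.\tag{3}$$

We omit the subscript when $S=[N]$.

### 2.2 Combinatorial dimension and random data

As in [12], $\delta$ is the largest number of support vectors of (2) over all $S$. Let $s$ be the number for $S=[N]$. Let $s_*$ be the smaller of the numbers of positive and negative support vectors for $S=[N]$. Then $1\le s_*\le s\le\delta$.

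Fix $m\ge1$ and $a\ge1$, and let $\mathcal Q=[-a,a]^m$. We assume that $N\ge3$ and that the $x_i$ are independent random points of $\mathcal Q$, each with a density bounded by $\rho\ge1$. The densities may differ. Put

$$M=N\rho,\qquad L=\ln M.$$

For example, $L=O(\ln N)$ if each $x_i$ is uniform in its own arbitrarily placed cube of side $N^{-10}$.

Constants $c,c_0,c_1,\dots$ are positive and depend only on $m$ and $a$. An unnumbered $c$ may change from line to line. We write $A\lesssim B$ for $A\le cB$.

## 3 Randomized sampling of analytic functions

We bound the singular values of evaluation maps in this section, from below at random points and from above on a zero set.

### 3.1 The growth index

Let $\Delta(r)$ be the closed polydisc of radius $r$ about $0$ in $\mathbf C^m$, and let $|g|_r=\max_{\Delta(r)}|g|$. Put $a_1=16a\sqrt m$. Let $\mathcal F$ be the complex Hardy space with orthonormal basis $(z/2a_1)^\beta$ and norm $\|\cdot\|$. With $c_0=(4/3)^{m/2}$,

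$$|g|_{a_1}\le c_0\|g\|,\qquad\text{and}\qquad\|g\|\le|g|_{2a_1}\ \text{ for entire }g.$$

In particular $\|f\|\lesssim\|f\|_H$ for $f\in H$. The *growth index* of a nonzero $g\in\mathcal F$ is

$$D(g)=\max\{1,\ \ln(\|g\|/|g|_a)\}.$$

The first lemma is a standard kind of sublevel estimate (see [13]). We include its proof.

**Lemma 3.1** *There is $c_1$ such that every $g\in\mathcal F$ with $\|g\|=1$ satisfies*

$$\mathrm{vol}\{x\in\mathcal Q:|g(x)|\le M^{-c_1D(g)}\}\le M^{-40}.$$

*Proof* Let $\varphi$ be holomorphic near the closed unit disc, with $|\varphi|\le1$ there and $|\varphi(0)|\ge e^{-D}$. By Jensen's formula it has $p\le2D$ zeros $w_j$ in $|\zeta|<1/2$. Divide by their Blaschke factors for that disc. The quotient has no zeros in the disc and is bounded by 1, so Harnack's inequality bounds its modulus below by $e^{-3D}$ on $|\zeta|\le1/4$. On this smaller disc each Blaschke factor has modulus at least $|\zeta-w_j|$.

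By Pólya's inequality [14], for $p\ge1$ the set where $\prod_j|\zeta-w_j|\le\epsilon^p$ meets any line in length at most $4\epsilon$. Thus, for $0<\epsilon<1$ and on any line,

$$|\varphi(\zeta)|\ge e^{-3D}\epsilon^{2D}\quad\text{for }|\zeta|\le\tfrac14,\text{ outside a set of length at most }4\epsilon.\tag{4}$$

Choose $z\in\Delta(a)$ with $|g(z)|\ge e^{-D(g)}$. Apply (4) with $\epsilon=1/32$ to $\varphi(\zeta)=g(z+8a\zeta e_1)/c_0$. The values of $\zeta$ that put the first coordinate in $[-a,a]$ form a segment of length $1/4$ in $|\zeta|\le1/4$, so one of them satisfies (4). Repeating this for each coordinate gives a real point $x^0\in\mathcal Q$ with $|g(x^0)|\ge e^{-cD(g)}$.

Now apply (4) to $g(x^0+8a\sqrt m\,\zeta u)/c_0$ for every real unit vector $u$, and integrate in polar coordinates about $x^0$. The exceptional subset of $\mathcal Q$ has volume at most $c\epsilon$. Taking $\epsilon$ to be a small constant times $M^{-40}$ proves the lemma. □

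### 3.2 Evaluation at random points

For a closed subspace $E\subseteq\mathcal F$ and $T\subseteq[N]$, let $\sigma_1(T,E)\ge\sigma_2(T,E)\ge\cdots$ be the singular values of the map $h\mapsto(h(x_i))_{i\in T}$ on $E$, padded with zeros.

**Lemma 3.2** *Fix $E$ and $1\le t\le N$, and put $c_2=c_1+1$. With probability at least $1-M^{-3t}$, every $T$ of size $t$ and every nonzero $g\in E$ vanishing at all $x_i$, $i\in T$, satisfy*

$$\sigma_{\lfloor0.9t\rfloor+1}(T,E)\ge M^{-c_2D(g)}.$$

*Proof* Put $q=\lfloor0.9t\rfloor$. Let $v_x\in E$ represent evaluation at $x$. For $B\subseteq[N]$ of size $q$, let $E_B$ be the subspace of $E$ vanishing at the points indexed by $B$, and define

$$\pi_B(x)=\mathrm{dist}\big(v_x,\mathrm{span}\{v_{x_i}:i\in B\}\big)=\max\{|h(x)|:h\in E_B,\ \|h\|\le1\}.$$

If $E_B\ne\{0\}$, let $D_B$ be the least growth index in $E_B$. It is attained by a unit vector $h_B$, obtained by maximizing $\pi_B$ over $\Delta(a)$. Since $\pi_B\ge|h_B|$, Lemma 3.1 shows that

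$$Z_B=\{x\in\mathcal Q:\pi_B(x)\le M^{-c_1D_B}\}$$

has volume at most $M^{-40}$. This set depends only on the points indexed by $B$. The probability that some $Z_B$ contains $t-q$ training vectors with indices outside $B$ is therefore at most

$$N^t(\rho M^{-40})^{t-q}\le M^tM^{-4t}=M^{-3t}.$$

Suppose that this does not happen, and let $T$ and $g$ be as in the statement. Put $\sigma=\sigma_{q+1}(T,E)$. The vectors $v_{x_i}$, $i\in T$, lie within $\sigma$ of a subspace of dimension at most $q$. Among their projections onto it, choose a basis of their span with maximal volume. By Cramer's rule, every projection is a combination of this basis with coefficients of modulus at most 1 (a barycentric spanner [1]).

Extend the indices of the basis to $B\subseteq T$ of size $q$. Then $\pi_B(x_i)\le(q+1)\sigma\le N\sigma$ for all $i\in T$. Also $g\in E_B$, so $D_B\le D(g)$. Some $x_i$ with $i\in T\setminus B$ lies outside $Z_B$, which gives $N\sigma>M^{-c_1D(g)}$. □

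Let $\mathcal P_t$ be the space of polynomials of degree at most $t^{1/m}$ in each variable. Let $\mathcal G$ be the event that the conclusion of Lemma 3.2 holds for every $t\le N$, with both $E=\mathcal F$ and $E=\mathcal P_t$. Then

$$\Pr(\mathcal G)\ge1-\frac2{M^3-1}\ge1-\frac1M.$$

This event involves neither the labels nor $\gamma$.

Since $\dim\mathcal P_t>t$, some nonzero $p\in\mathcal P_t$ vanishes at any $t$ given points. Parseval's identity on the torus of radius $a$ gives $\|p\|\le(2a_1/a)^{mt^{1/m}}|p|_a$, so $D(p)\lesssim t^{1/m}$. Hence, on $\mathcal G$,

$$\sigma_{\lfloor0.9t\rfloor+1}(T,\mathcal P_t)\ge\epsilon_t:=M^{-c_3t^{1/m}}\quad\text{whenever }|T|=t.\tag{5}$$

The bound persists when $\mathcal P_t$ is replaced by a larger subspace.

### 3.3 Evaluation on a zero set

The next lemma plays the role of Weierstrass division in [3]. We need an explicit dependence on the growth index.

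**Lemma 3.3** *Let $g\in\mathcal F$ be nonzero and let $n\ge1$ be an integer. There is a subspace of $\mathcal F$ of codimension at most $cD(g)n^{m-1}$ whose elements satisfy $|h(x)|\le ce^{-n}\|h\|$ at every zero $x\in\mathcal Q$ of $g$.*

*Proof* Scale $g$ so that $\|g\|=1/c_0$. Then $|g|_{a_1}\le1$, and $|g(z^0)|\ge e^{-D'}$ for some $z^0\in\Delta(a)$, where $D'=D(g)+\ln c_0$. Use the coordinates $\zeta=(z-z^0)/(2e^2a)$. The unit $\zeta$-polydisc lies in $\Delta(a_1)$, and the points of $\mathcal Q$ have all $|\zeta_j|\le e^{-2}$. Let $\|\cdot\|_*$ be the $\ell^2$ norm of the Taylor coefficients in $\zeta$. Then $\|h\|_*\le c_0\|h\|$ and $\|gh\|_*\le\|h\|_*$.

Let $\Pi$ truncate a series to degree less than $n$ in each $\zeta_j$. On the $n^m$-dimensional range of $\Pi$, the map $p\mapsto\Pi(gp)$ has norm at most 1. When monomials are ordered by total degree, it is triangular with diagonal entries $g(z^0)$. The product of its singular values is thus at least $e^{-D'n^m}$, and at most $D'n^{m-1}$ of them are smaller than $e^{-n}$.

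Let $U$ be the span of the left singular vectors belonging to the remaining singular values. The subspace $\{h:\Pi h\in U\}$ has codimension at most $D'n^{m-1}$. For $h$ in it, there is $p$ with $\Pi h=\Pi(gp)$ and $\|p\|_*\le e^n\|h\|_*$. The function $h-gp$ has $\|h-gp\|_*\le2e^n\|h\|_*$ and contains only monomials of degree at least $n$. By the Cauchy–Schwarz inequality, its modulus on $\mathcal Q$ is at most $ce^{-2n}\cdot e^n\|h\|_*$. It agrees with $h$ at the zeros of $g$. □

## 4 Zero sets and kernel expansions

The training vectors have the following two properties on the event $\mathcal G$.

**Property 4.1** *Every nonzero $g\in\mathcal F$ vanishes at no more than $cD(g)^mL^{m-1}$ training vectors. In particular, if $f\in H$, $b\in\mathbf R$ and $f-b$ has a zero in $\mathcal Q$, then*

$$\#\{i:|f(x_i)-b|=1\}\lesssim\ln^m(2+\|f\|_H)\,L^{m-1}.\tag{6}$$

*Proof* Let $T$ index the training vectors where $g$ vanishes, and suppose that $t=|T|\ge1$. By Lemma 3.3, $\sigma_{Q+1}(T,\mathcal F)\le c\sqrt Ne^{-n}$ for some integer $Q\lesssim D(g)n^{m-1}$. Choose $n\lesssim D(g)L$ so that this bound is less than $M^{-c_2D(g)}$. Lemma 3.2 then forces $Q>0.9t$, which proves the first claim.

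For (6), we have $|b|\le\|f\|_H$, and both functions $g=f-b\pm1$ have modulus 1 at the zero of $f-b$. Hence $D(g)\lesssim\ln(2+\|f\|_H)$. □

**Property 4.2** *Let $1\le t\le N$, and let $\upsilon\in\mathbf R^N$ be nonzero with at most $t$ negative entries. Then $f=\sum_i\upsilon_ik(x_i,\cdot)$ satisfies*

$$|f|_a\ge M^{-ct^{1/m}}\|\upsilon\|_1,\tag{7}$$

$$D(f-b)\lesssim t^{1/m}L\quad\text{for every }b\in\mathbf R.\tag{8}$$

*Proof* Put $d_i=\upsilon_ie^{-|x_i|^2/2}$, and scale so that $\max_i|d_i|=1$. Let $V_i$ be the real vector of the values $(x_i/2a_1)^\beta$, with $\beta$ ranging over the monomials of $\mathcal P_{3t}$. Then $|V_i|\le c_0$. We first show that the moment matrix $W=\sum_id_iV_iV_i^T$ has operator norm

$$\|W\|\ge M^{-ct^{1/m}}.\tag{9}$$

Starting from $\tau_0=1$, define

$$S_j=\{i:|d_i|\ge\tau_j\},\qquad u_j=|S_j|,\qquad\tau_{j+1}=\frac{\tau_j\epsilon_{u_j}^2}{2c_0^2N}.$$

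Stop at the first $j$ for which $u_j\ge3t$ or $u_{j+1}\le1.5u_j$. The earlier sizes grow geometrically and stay below $3t$. Thus $\sum_{l<j}u_l^{1/m}\lesssim t^{1/m}$, and so $\tau_j\ge M^{-ct^{1/m}}$.

Suppose that $u_j\ge3t$. Then there is a set $T$ of $2t$ indices with $d_i\ge\tau_j$. By (5), the matrix with rows $V_i^T$, $i\in T$, has more than $t$ singular values that are at least $\epsilon_{2t}$. The span of the corresponding right singular vectors contains a unit vector $p$ orthogonal to every $V_i$ with $d_i<0$. It follows that $p^TWp\ge\tau_j\epsilon_{2t}^2$, which gives (9).

Otherwise $u=u_j<3t$ and $u_{j+1}\le1.5u$. Let $V$ have rows $V_i^T$, $i\in S_j$, and let $\Gamma=\mathrm{diag}(d_i:i\in S_j)$. By (5), there are a subspace $U\subseteq\mathbf R^u$ of dimension greater than $0.9u$ and a linear map $\eta\mapsto p(\eta)$ on $U$ such that

$$Vp(\eta)=\eta,\qquad|p(\eta)|\le|\eta|/\epsilon_u.$$

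Require that $\Gamma\eta\in U$, and that $V_i^Tp(\eta)=0$ for all $i\in S_{j+1}\setminus S_j$. These are fewer than $0.1u+0.5u$ linear conditions, so some unit vector $\eta\in U$ satisfies them. Put $\eta'=\Gamma\eta/|\Gamma\eta|$. Splitting the sum that defines $W$ into $S_j$, $S_{j+1}\setminus S_j$ and the remaining indices gives

$$p(\eta')^TWp(\eta)\ge|\Gamma\eta|+0-N\tau_{j+1}c_0^2\epsilon_u^{-2}\ge\tau_j/2.$$

Hence $\|W\|\ge\tau_j\epsilon_u^2/2$, and (9) holds again.

The matrix $W$ has at most $3\cdot2^mt$ rows. By (9), one of its entries yields $\beta$ with $|\beta|\lesssim t^{1/m}$ and $|\sum_id_ix_i^\beta|\ge M^{-ct^{1/m}}$. This sum is the derivative $\partial^\beta$ at $0$ of

$$e^{z^Tz/2}f(z)=\sum_id_ie^{x_i^Tz}.$$

Since $\beta!\le M^{ct^{1/m}}$ and $\|\upsilon\|_1\lesssim N$, Cauchy's estimate proves (7).

For (8), rescale so that $\|\upsilon\|_1=1$. Then $|f(z)|\le e^{|\mathrm{Im}\,z|^2/2}$, and $|f|_a\ge e^{-\Theta}$ for some $1\le\Theta\lesssim t^{1/m}L$. Put $g=f-b$ and $r=a+2\sqrt\Theta$. All the $x_i$ lie in $\mathcal Q$, so $|f(re_1)|\le e^{-2\Theta}\le e^{-\Theta}/2$. Two values of $g$ on $\Delta(r)$ therefore differ by at least $e^{-\Theta}/2$, and $|g|_r\ge e^{-\Theta}/4$. Also $|b|\le|g|_r+1$. With $\lambda=2a_1/a$, we obtain

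$$|g|_{\lambda r}\le e^{m\lambda^2r^2/2}+|g|_r+1\le e^{c\Theta}|g|_r.$$

By Hadamard's three circles theorem, $\ln|g|_r$ is a convex function of $\ln r$. Consequently

$$\|g\|/|g|_a\le|g|_{\lambda a}/|g|_a\le|g|_{\lambda r}/|g|_r\le e^{c\Theta}.\qquad\square$$

## 5 Proof of the dimension bound

We now combine the two properties with the KKT conditions.

**Theorem 5.1** *With probability at least $1-1/M$, the following holds simultaneously for every labeling that uses both labels and every $\gamma\in(0,\infty]$:*

$$s_*\le s\le\delta\lesssim s_*L^{2m-1}.\tag{10}$$

*On the same event, if $\gamma=\infty$ and $R=\|f\|_H$ is the inverse margin, then*

$$\left(\frac{\ln R}{L}\right)^m\lesssim s_*\le s\le\delta\lesssim(\ln R)^mL^{m-1}.\tag{11}$$

*Proof* Assume $\mathcal G$. One of the expansions $f$ and $-f$ has only $s_*$ negative coefficients. By (3), (7) and $|f|_a\lesssim\|f\|_H$,

$$\|f\|_H^2\le\Lambda\le M^{cs_*^{1/m}}\|f\|_H.$$

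It follows, with a larger $c$, that

$$\|f\|_H^2\le\Lambda\le M^{cs_*^{1/m}}.\tag{12}$$

The two classes carry equal sums of multipliers, so we also have $\Lambda\le2\gamma s_*$.

Consider a subproblem $S$. If it does not contain both labels, then $f_S=0$ and it has no support vectors. Otherwise $f_S\ne0$. Deleting training vectors cannot increase the optimal value, so (3) gives

$$\|f_S\|_H^2\le\Lambda_S\le2P_S\le2P\le2\Lambda.\tag{13}$$

For finite $\gamma$, the subproblem therefore has at most $\Lambda_S/\gamma\le4s_*$ bounded support vectors. For $\gamma=\infty$ it has none. It remains to count the free support vectors.

Suppose that both labels occur among them. Then $f_S-b_S$ takes the values $+1$ and $-1$ in $\mathcal Q$, so it has a zero there. By (6), (12) and (13), their number is at most

$$c\,(s_*^{1/m}L)^mL^{m-1}=c\,s_*L^{2m-1}.$$

Suppose instead that some label does not occur among them. All support vectors with that label are bounded, so one of $f_S$ and $-f_S$ has at most $\min\{4s_*,N\}$ negative coefficients. By (8), $D(f_S-b_S\pm1)\lesssim s_*^{1/m}L$. Property 4.1 gives the same bound as before. This proves (10).

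Now let $\gamma=\infty$. The first inequality of (11) follows from (12). Every subproblem with both labels has only free support vectors, both labels occur among them, and $\|f_S\|_H\le R$. Moreover $R\ge\sqrt2$, because $\|k(x,\cdot)-k(z,\cdot)\|_H\le\sqrt2$. The last inequality of (11) thus follows from (6). □

By (10), the two classes contribute the same number of support vectors up to a factor $cL^{2m-1}$. Also, $\delta$ is at most $cL^{2m-1}$ times the size of the smaller class, a bound that is available before training.

## 6 Examples and applications

We construct training sets that limit any improvement of Theorem 5.1, and then apply the theorem to the RSVM.

### 6.1 A synthetic training set with two support vectors

**Theorem 6.1** *Let $m\ge2$ and $\gamma=\infty$.*

1. *For infinitely many $N$ there is a training set in $\mathcal Q$ with $s=2$ and $\delta\ge N-2$.*
2. *For every large $N$ there are labels and independent training vectors with $\rho\lesssim N^{4m}$ such that, with probability one, $s=2$ and $\delta\gtrsim(\ln N/\ln\ln N)^m$.*

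*Proof* For a large even integer $n$, we build a linearly separable set of order $n^m$ points, all of which are support vectors. We then add two points that make the others redundant.

*Step 1: an oscillating function.* For $j=1,\dots,n$, put $p_j=(2j-n-1)/(2n)$ and give the point $p_je_1$ the label $y_j=(-1)^j$. Let $f_0=\sum_j\upsilon_j^0k(p_je_1,\cdot)$ interpolate these labels. The Gaussian Gram matrix $K_0$ of ordered points on a line has all minors positive [9], so its inverse has a checkerboard sign pattern. Hence $y_j\upsilon_j^0\ge(K_0^{-1})_{jj}\ge1$.

Write $f_0(\xi,w)=\varphi(\xi)e^{-|w|^2/2}$, with $\xi\in\mathbf R$ and $w\in\mathbf R^{m-1}$. Explicitly,

$$\varphi(\xi)=\sum_jy_je^{(p_j^2-\xi^2)/2}\prod_{l\ne j}\frac{\sinh((\xi-p_l)/2n)}{\sinh((p_j-p_l)/2n)},$$

since the right side interpolates the labels and lies in the span of the functions $e^{p_j\xi-\xi^2/2}$. For $|\xi|\le1/2$, the coefficient of $y_j$ is the Lagrange basis polynomial of the nodes times a factor in $[1/2,2]$. At the midpoint $q_i=(p_i+p_{i+1})/2$ we therefore have

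$$\varphi(q_i)=\frac{\prod_{l=1}^n(i+\frac12-l)}{(n-1)!}\ \sum_{j=1}^n\frac{\theta_{ij}}{i+\frac12-j}\binom{n-1}{j-1},\qquad\tfrac12\le\theta_{ij}\le2.$$

Let $3n/4\le i<n$. The terms with $j\le i$ sum to at least $2^n/(8n)$, and the others total $O(1.8^n)$ in modulus. The factor in front has sign $(-1)^i$ and modulus at least

$$\frac{(i-1)!\,(n-i-1)!}{4(n-1)!}\gtrsim1.8^{-n}.$$

So $(-1)^i\varphi(q_i)\ge4$ when $n$ is large.

*Step 2: many support vectors.* Consider the intervals $I=[q_i,q_{i+1}]$ with $i$ even and $3n/4\le i\le n-2$, and the grid points $w\in\{\frac1{mn},\dots,\frac n{mn}\}^{m-1}$. For each pair $(I,w)$ take a point $z=(\xi_{I,w},w)$, where $\xi_{I,w}\in I$ is still to be chosen. Label $z$ positive and $-z$ negative. Together with the points $p_je_1$, these form a set $\mathcal Y\subseteq[-\frac12,\frac12]^m$ whose size is of order $n^m$.

Distinct values of any of the last $m-1$ coordinates differ by at least $1/(mn)$. Points on a common line parallel to $e_1$ are at least $1/n$ apart. For each point of $\mathcal Y$ there is thus a product of at most $2mn$ affine factors, each with coefficients $O(n)$, that equals 1 at that point and 0 at all others. By (1), this polynomial times $e^{-|x|^2/2}$ has $H$-norm at most $n^{cn}$. Taking inner products with these functions shows that the Gram matrix $K$ of $\mathcal Y$ satisfies

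$$\lambda_{\min}(K)\ge n^{-cn},\tag{14}$$

uniformly in the vector $\xi=(\xi_{I,w})$.

Define

$$f_\xi=\tau\sum_z\big(k(z,\cdot)-k(-z,\cdot)\big)+\sum_j\upsilon_j(\xi)\,k(p_je_1,\cdot),$$

where the $\upsilon_j(\xi)$ are determined by $f_\xi(p_je_1)=y_j$. By (14), we can take $\tau=n^{-c_4n}$ so that the coefficient vectors of $f_\xi$ and $f_0$ are within $1/2$ in $\ell^1$. Then $y_j\upsilon_j(\xi)\ge1/2$, and $|f_\xi-f_0|\le1/2$ on $\mathbf R^m$.

By Step 1 and $|w|\le1/2$, the quantity $f_\xi(\xi_{I,w},w)-1$ is positive when $\xi_{I,w}$ is the left endpoint of $I$ and negative when it is the right endpoint. The Poincaré–Miranda theorem [10] states that a continuous map on a box has a zero if each component has opposite signs on the corresponding pair of faces. Hence some $\xi$ gives $f_\xi(z)=1$ for all $z$.

The function $f_\xi$ is odd, by uniqueness of interpolation. So $f_\xi(-z)=-1$, and its coefficients sum to zero. Thus the system

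$$K\upsilon-b\mathbf 1=y,\qquad\mathbf 1^T\upsilon=0\tag{15}$$

has a solution with all $y_i\upsilon_i\ge\tau$.

The solution of (15) is given by $b=-\mathbf 1^TK^{-1}y/\mathbf 1^TK^{-1}\mathbf 1$ and $\upsilon=K^{-1}(y+b\mathbf 1)$, where $\mathbf 1^TK^{-1}\mathbf 1\ge1$. By (14), there is $c_5$ such that all $y_i\upsilon_i$ remain positive when each point moves by at most $n^{-c_5n}$. The KKT conditions then hold, and every point of the moved set is a support vector of that set.

*Step 3: two more points.* Let $0<2\epsilon\le n^{-c_5n}$. Move $p_je_1$ to $p_je_1+y_j\epsilon e_m$. Every point $x$ with label $y$ now satisfies $y\,e_m^Tx\ge\epsilon$. Add a positive point $u=\epsilon^2e_m$, a negative point $v=-\epsilon^2e_m$, and any number of positive points at $e_m/2$. Finally, move every point by at most $\epsilon^4$, so that the resulting points are distinct. Each point of $\mathcal Y$ has moved by at most $2\epsilon$, so $\delta\ge|\mathcal Y|$.

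The solution for the pair $\{u,v\}$ has offset zero and is

$$\frac{k(u,x)-k(v,x)}{1-k(u,v)}=\frac{2e^{-(|x-u|^2+|x-v|^2)/4}}{1-k(u,v)}\,\sinh\Big(\tfrac12(u-v)^T\big(x-\tfrac{u+v}2\big)\Big).$$

Here $1-k(u,v)\lesssim\epsilon^4$. At every other training vector, $y(u-v)^T(x-\frac{u+v}2)\ge2\epsilon^3-O(\epsilon^4)$. The label times the function value is therefore at least a constant times $1/\epsilon$, which exceeds 1. So the pair determines the solution of the whole problem, and $s=2$.

For the first claim, add no points at $e_m/2$. For the second, take $\epsilon=1/N$ and the largest admissible even $n$, which has order $\ln N/\ln\ln N$. Add points at $e_m/2$ until there are $N$ in all. Draw the final displacements independently and uniformly from the ball of radius $N^{-4}$. □

### 6.2 Application to randomized training

The RSVM with parameter $d$ gives each training vector a weight, initially 1. An iteration samples $6d^2$ elements of the resulting multiset and solves (2) on the set $S$ of distinct indices sampled. The violators are the $i\notin S$ with $y_i(f_S(x_i)-b_S)<1$. If there are none, the solution is optimal. If they carry at most a fraction $1/(3d)$ of the total weight, the iteration is *successful* and their weights are doubled.

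Since $s_*$ is unknown, we run the RSVM afresh for $d=2,4,8,\dots$, allowing $\lceil48d\ln N\rceil$ iterations each time. If $6d^2\ge N$, we solve the whole problem.

**Corollary 6.2** *On $\mathcal G$, for every labeling that uses both labels and every $\gamma$, this procedure finds the exact solution in $O(s_*L^{2m})$ iterations with working sets of size $O(s_*^2L^{4m-2})$, with probability at least $1-1/N$ over its own sampling.*

*Proof* Order the values $\phi(S)=(P_S,|b_S|)$ lexicographically. The lexicographic optimum $(f_S,b_S)$ is unique. Adding a violator increases $\phi$, while adding any other vector leaves the optimum unchanged. Thus $\phi$ is monotone and local, that is, of LP-type.

The support vectors of $S$ already give $f_S$ and $P_S$. Each other vector of $S$ restricts the optimal offsets to a half-line, and at most one of these is needed to fix $b_S$. Every basis therefore has at most $\delta+1$ elements.

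For an LP-type problem with bases of size at most $d$, each iteration is successful with conditional probability at least $1/2$, and fewer than $3d\ln N$ successful iterations can occur without termination [5,7]. By Hoeffding's inequality, the first run with $d\ge\delta+1$ terminates with probability at least $1-1/N$. That run has $d\le2(\delta+1)$, and (10) gives the stated bounds. □

## 7 Discussion

For $m\ge2$, Theorems 5.1 and 6.1 place the best exponent of $L$ in (10) between $m$ and $2m-1$. We have not closed this gap. Our constants depend on $m$ and on the size of the cube in units of the kernel width, so the results concern low-dimensional data with a fixed kernel. We also make no claim for support vector regression, where the multipliers are not tied to the objective as in (3).

The two properties of Sect. 4 have further consequences. By (7), every $t\times t$ principal submatrix of the Gram matrix has least eigenvalue at least $M^{-ct^{1/m}}$. Lagrange interpolation based only on the minimum distance would give $t$ in place of $t^{1/m}$, and the smaller exponent is what makes (10) linear in $s_*$.

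For finite $\gamma$ we always have $\|f\|_H^2\le2\gamma N$. By (6), a classifier whose decision boundary meets $\mathcal Q$ therefore has only $O(\ln^m(2+\gamma N)L^{m-1})$ free support vectors, however noisy the labels are. For such classifiers with $\gamma$ and $\rho$ polynomial in $N$, any linear growth of the kind found in [18,19] comes from the bounded support vectors.

## 8 Conclusions

This paper gives four results on the Gaussian SVM in fixed dimension. First, on slightly random data the combinatorial dimension equals the number of support vectors of the final classifier up to a polylogarithmic factor. Second, for the hard margin, both quantities are determined by the margin up to such a factor. Third, in dimension at least two, the comparison fails without randomness and needs a polylogarithmic factor with it. Last, on such random data the working set size and iteration count of the RSVM are controlled by the sparsity of the solution it returns.

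The exact exponent in (10), and the behavior of $\delta/s$ when the kernel width shrinks with $N$, remain open.
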